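# A Spectral PAC-Bayes Bernstein Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes un-expected Bernstein inequality of Mhammedi, Grünwald and Guedj charges $\sqrt{V_n\cdot\mathrm{KL}/n}$ for model complexity. Their second-order term $V_n$ is the trace of an $n\times n$ matrix of excess losses. We replace this trace by the largest eigenvalue of the same matrix. In exchange, we center the bound at a leave-one-out estimate and also measure how the posterior moves when small blocks of data are deleted. The bound is empirical, two-sided and valid for every learning algorithm, and its spectral term is optimal up to logarithmic factors. On a regularized logistic regression problem it lies within $\tilde O(n^{-1/2})$ of the true risk, while the earlier bound is off by order $n^{-1/4}$ for all priors and references. The main tool is a PAC-Bayesian inequality for the largest eigenvalue. We also show that one confidence term in the earlier theorem needs correcting.

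## 1 Introduction

PAC-Bayesian bounds [1, 2] certify the risk of a randomized predictor on the data used to train it. Two ideas have done much to tighten them: priors learned from part of the sample [3], and variance terms in place of the training error [4]. Mhammedi, Grünwald and Guedj [5] (MGG below) combined both with the subtraction of a reference predictor. Their complexity term has order $\sqrt{V_n\,\mathrm{COMP}_n/n}$, where $\mathrm{COMP}_n$ is a sum of two KL divergences and $V_n$ is the mean squared difference between the losses of a posterior draw and of the reference.

Later work has sharpened the underlying scalar inequality, through split-kl [6], signed-loss [7] and coin-betting [8] bounds, and has made the choice of priors and references recursive [9]. These bounds keep a complexity term of the same type. Such a term has a floor: no reference can cancel the variance of the loss under the posterior itself.

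We get below this floor. The quantity $V_n$ is the trace of a matrix $M_n$, and the complexity term of Theorem 2 contains only its largest eigenvalue $\Lambda_n$, which can be $n$ times smaller. The trace bounds how much the posterior *could* have overfitted. Deleting points reveals how much it did overfit, and $\Lambda_n$ controls the error of that measurement.

The link between posterior variance and leave-one-out error goes back to Watanabe's asymptotic theory [10]. Exponential bounds for leave-one-out estimates [11, 12] and for stable algorithms [13, 14] assume a stability property of the algorithm, uniformly or on average over the unknown distribution. We borrow the dyadic decomposition of [13, 14], but make no such assumption.

**Contents.** Section 2 gives the setting and a simplified bound, and Section 3 the main theorem. Section 4 separates it from the earlier bound. Section 5 studies its size and optimality. Section 6 proves the key lemma and the main theorem. The remaining proofs are in the appendices.

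## 2 Setting, Earlier Bounds, and a Simplified Version of the New Bound

**Setting and notation.** Let $Z_1,\dots,Z_n$ be i.i.d. with law $D$ on $\mathcal Z$, and let $\ell_h(z)\in[0,1]$ be the loss of $h\in\mathcal H$. Both spaces are standard Borel, and all given maps are Borel. We take $n\ge8$ even, $m=n/2$ and $J=\lceil\log_2n\rceil$.

For a function $g$ on $\mathcal Z$, write $Dg=\int g\,dD$ and $\|g\|^2=Dg^2$. If $g$ depends on the sample, the sample is held fixed in these integrals. For a distribution $\rho$ on $\mathcal H$, put $\ell_\rho=\mathbb E_{h\sim\rho}\ell_h$, $L(\rho)=D\ell_\rho$ and $L_n(\rho)=\frac1n\sum_i\ell_\rho(Z_i)$. The squared Hellinger distance is $H^2(\rho,\rho')=\int(\sqrt{d\rho}-\sqrt{d\rho'})^2$, which is at most $\min\{2,\mathrm{KL}(\rho\|\rho')\}$. The notation $\tilde O$ hides powers of $\ln(n/\delta)$.

A learning algorithm maps indexed subsamples to distributions on $\mathcal H$. Fix two algorithms $P$ and $Q$. Let $P_n$ be the output of $P$ on the full sample, and $P_{-B}$ its output on $Z_{-B}=(Z_i)_{i\notin B}$. The *references* are $r_i=\ell_{Q(Z_{>i})}$ for $i\le m$ and $r_i=\ell_{Q(Z_{<i})}$ for $i>m$.

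**Comparing bounds.** Let $x_h\in\mathbb R^n$ have entries $\ell_h(Z_i)-r_i(Z_i)$, and define
$$M_n=\tfrac1n\mathbb E_{h\sim P_n}[x_hx_h^\top],\qquad V_n=\operatorname{tr}M_n,\qquad \Lambda_n=\lambda_{\max}(M_n),$$
$$\mathrm{COMP}_n=\mathrm{KL}(P_n\|P(Z_{\le m}))+\mathrm{KL}(P_n\|P(Z_{>m})),\qquad V_n'=\tfrac1n\sum_ir_i(Z_i)^2 .$$
Here $V_n$ and $\mathrm{COMP}_n$ are exactly MGG's quantities. Our $V_n'$ is at most theirs, with equality for deterministic $Q$. Let $c_\eta=(-\ln(1-\eta)-\eta)/\eta$. For a distribution $\pi$ on a countable grid $\mathcal G\subset(0,1)$, put
$$A_n(\delta)=\inf_{\eta\in\mathcal G}\Big\{c_\eta V_n+\frac{\mathrm{COMP}_n+2\ln\frac1{\delta\pi(\eta)}}{\eta n}\Big\},\qquad I_n(\delta)=\inf_{\nu\in\mathcal G}\Big\{c_\nu V_n'+\frac{2\ln\frac1{\delta\pi(\nu)}}{\nu n}\Big\}.$$
MGG's Theorem 3 states that $L(P_n)\le L_n(P_n)+A_n(\delta)+I_n(\delta)$ with probability at least $1-\delta$, except that it omits the factor $2$ in $I_n$. We return to this factor in Proposition 3.

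We need one new quantity. Call the two halves of $\{1,\dots,n\}$ *roots*. Cut each root into two intervals whose lengths differ by at most one, and continue down to singletons. The resulting intervals, roots included, are the *blocks*. There are $2n-2$ blocks, and each index lies in at most $J$ of them. Define
$$\mathrm{STAB}_n=\sum_{\text{blocks }B}H^2(P_n,P_{-B}),\qquad K_n=1+\mathrm{COMP}_n+\mathrm{STAB}_n .$$
Note that $\mathrm{COMP}_n$ is the sum of $\mathrm{KL}(P_n\|P_{-B})$ over the two roots, so $\mathrm{STAB}_n$ extends it to all scales.

**Corollary 1.** *There is a statistic $\hat L_n$ such that, for every $D$, with probability at least $1-\delta$,*
$$|L(P_n)-\hat L_n|=\tilde O\left(\sqrt{\frac{\Lambda_nK_n}{n}}+\frac{K_n}{n}+\sqrt{\frac{V_n'}{n}}\right).$$

## 3 Main Bound

The statistic $\hat L_n$ is a leave-one-out estimate with safeguards against badly behaved blocks. Put $\varepsilon=\ln(n^6/\delta)$ and
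$$\Gamma=\min\big\{n,\ \lceil72n\Lambda_n+1080J^2(\mathrm{COMP}_n+4)+10\varepsilon\rceil\big\},\qquad S=\lceil\mathrm{STAB}_n\rceil+2 .$$

**Good blocks.** Let $s_B$ be the least positive multiple of $1/n$ that is at least $H^2(P_n,P_{-B})$. Then $\sum_Bs_B\le S\le4n$. A block is *good* if it is not a root and $s_B\le1/8$.

**Repair.** For a non-root block $B$ inside the root $F$, let $C_B(\rho)$ be the covariance matrix of $(\ell_h(Z_i))_{i\in F\setminus B}$ under $h\sim\rho$. Define
$$\Gamma_B(\rho)=\min\big\{n,\ 72\lambda_{\max}(C_B(\rho))+1080J^2(\mathrm{KL}(\rho\|P_{-F})+2)+5\varepsilon\big\}.$$
For fixed numbers $\gamma,s$, let $R_B(\gamma,s)$ be a distribution $\rho$ satisfying
$$\Gamma_B(\rho)\le\gamma,\qquad H^2(\rho,P_{-B})\le s. \tag{1}$$
We take $P_{-B}$ itself if it satisfies (1), or if nothing does. These constraints involve only $Z_{-B}$, and we make the choice as a function of $Z_{-B}$. A universally measurable choice exists by the Jankov–von Neumann theorem [15, Theorem 18.1]. For good $B$, put $f_B=\ell_{R_B(\Gamma,s_B)}$.

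**Clipping.** Write $[y]_\tau$ for $y$ clipped to $[-\tau,\tau]$. Let $B$ be good and $i\in B$.

- If no larger good block contains $B$, call $B$ *maximal*, and set $d_{B,i}=f_B-r_i$ and $\tau_B=\sqrt{\Gamma/(S\varepsilon)}$.
- Otherwise let $B'$ be the smallest such block, and set $d_{B,i}=f_B-f_{B'}$ and $\tau_B=31\frac{|B|}n\sqrt{\Gamma S/(J\varepsilon)}$.

Finally, define
$$\hat L_n=\frac1n\sum_{i=1}^n\Big(r_i(Z_i)+\sum_{\text{good }B\ni i}[d_{B,i}(Z_i)]_{\tau_B}\Big).$$
If all singletons are good and neither repair nor clipping changes anything, the sum telescopes to the ordinary leave-one-out error $\frac1n\sum_i\ell_{P_{-\{i\}}}(Z_i)$. Repair follows the minimum-distance principle of robust statistics [16], and clipping follows Catoni [17].

**Theorem 2 [Main Theorem].** *For all $D$, $P$, $Q$, $\pi$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\hat L_n-W_n-I_n\ \le\ L(P_n)\ \le\ \min\big\{L_n(P_n)+A_n,\ \hat L_n+W_n\big\}+I_n,$$
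*where $A_n=A_n(\delta/8)$, $I_n=I_n(\delta/8)$ and*
$$W_n=\frac{100\sqrt{\Gamma SJ\varepsilon}}{n}.$$

Corollary 1 follows by taking $\pi$ uniform on $\{2^{-1},\dots,2^{-J}\}$, since $c_\nu\le\nu$ on this grid, $\Gamma=\tilde O(n\Lambda_n+K_n)$ and $S\le3K_n$.

**Comparison with other bounds.** The first entry of the minimum is MGG's bound, with the factor $2$ inserted and $\delta$ replaced by $\delta/8$. The second entry and the lower bound are new. Together they show that our upper bound exceeds the true risk by at most $2(W_n+I_n)$. Outside the two failure events, no valid bound of any kind can therefore improve on ours by more than this observable amount.

**The factor two.** MGG's proof treats the deviations of the references on both halves as one martingale. However, the references on each half depend on the other half, and the conclusion can fail.

**Proposition 3.** *Theorem 3 of [5], as printed, is false.*

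The counterexample is in Appendix A. Wu and Seldin [6] bound the two reference terms separately, which avoids the problem.

## 4 A Worked Example

We compare the bounds analytically for the algorithm of MGG's experiments: regularized logistic regression with a Gaussian posterior and the 0-1 loss.

**Setting.** Put $p=1/400$, $\kappa=n^{-1/4}$, $\sigma=n^{-3/4}$ and $\xi=\sqrt{\sigma\ln n}$. Independently, draw $Y$ uniformly from $\{\pm1\}$, $T$ from $\mathrm{Bernoulli}(1-p)$ and $U$ uniformly from $\{1,\dots,n^3\}$. The input is $X=(\xi TY,e_U)/\sqrt2$, where $e_U$ is a standard basis vector. Thus each input has one noise feature, and most also carry a weak signal.

The loss is $\ell_h(X,Y)=\mathbf 1\{Y\langle h,X\rangle\le0\}$. On an index set $E$, the algorithm outputs $\mathcal N(\hat w_E,\sigma^2I)$, where
$$\hat w_E=\arg\min_w\ \tfrac12|w|^2+\frac1{|E|}\sum_{i\in E}\ln\big(1+e^{-Y_i\langle w,X_i\rangle}\big).$$

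**Proposition 4 [Separation].** *Fix $\delta$. Each of the following holds with probability tending to one as $n\to\infty$.*

*(a) With $r_i=\ell_{P_{-F}}$ for $i$ in the root $F$, and the dyadic grid above, the upper bound of Theorem 2 is at most $L(P_n)+\tilde O(n^{-1/2})$.*

*(b) The true gap satisfies $p\kappa/20\le L(P_n)-L_n(P_n)\le p\kappa/2$.*

*(c) Fix any index set $E$ with $|E|\ge n^{2/3}$ and any prior $\mu$ depending only on $Z_{-E}$. Then*
$$\frac1{|E|}\sum_{i\in E}\operatorname{Var}_{h\sim P_n}\ell_h(Z_i)\ge\frac p5,\qquad \frac{\mathrm{KL}(P_n\|\mu)}{|E|}\ge\frac{\kappa^2}{160}.$$

*(d) For any choice of $Q$, grid and half-sample priors, $L_n(P_n)+A_n(\delta)\ge L(P_n)+n^{-1/4}/800$.*

The proof is in Appendix B.

**Discussion.** By (b) and (c), every term $\sqrt{2R\cdot\mathrm{KL}/|E|}$ with $R$ at least the posterior variance is at least twice the true gap. Better priors, references or logarithmic terms do not remove this excess. To first order, the bounds of [2, 4, 6–9] contain such a term, although we do not repeat the calculation for each. The uniform stability parameter of [13, 14] is also at least of order $n^{-1/4}$ here.

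Part (b) also shows that recentering is necessary. With $L_n(P_n)$ in place of $\hat L_n$, Corollary 1 would be false.

## 5 Theoretical Properties of the Bound

For the two standard families of posteriors, $\mathrm{STAB}_n$ obeys the same bound as $\mathrm{COMP}_n$ up to a factor $J$, whatever the data distribution.

**Proposition 5.** *In both cases below, $\mathbb E\,\mathrm{COMP}_n\le K$ and $\mathbb E\,\mathrm{STAB}_n\le JK$.*

*(a) $P(Z_E)=\mathcal N(\hat w_E,\sigma^2I)$, where $\hat w_E$ minimizes $\frac\lambda2|w|^2+\frac1{|E|}\sum_{i\in E}\phi(w,Z_i)$ and $\phi$ is convex, differentiable and 1-Lipschitz in $w$. Here $K=2/(\lambda^2\sigma^2n)$.*

*(b) $P(Z_E)(dh)\propto\exp(-\beta\sum_{i\in E}\ell_h(Z_i))P_0(dh)$ with $\beta>0$. Here, with $L^*=\inf_hD\ell_h$,*
$$K=n\beta^2+2\inf_\rho\{\beta n(L(\rho)-L^*)+\mathrm{KL}(\rho\|P_0)\}.$$

For instance, a finite class with a uniform prior and $\beta^2=\ln|\mathcal H|/n$ gives $K\le3\ln|\mathcal H|$.

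The spectral term cannot be improved by more than logarithmic factors, even by a bound tailored to the algorithm.

**Theorem 6 [Lower Bound].** *There is an absolute constant $c>0$ such that, for $\ln n\le K\le n$ and $0<v\le1$, there are $\mathcal Z,\mathcal H,\ell,P,Q$ with the following property. Let $C_n$ be any statistic with $\Pr(L(P_n)>C_n)\le1/200$ under every $D$. Then under some $D$, with probability at least $1/100$,*
$$\Lambda_n\le v,\qquad K_n\le JK/c,\qquad C_n\ge L(P_n)+c\sqrt{vK/n}.$$

For $v\ge K/n$ this matches the first two terms of Corollary 1. Both results are proved in Appendix C.

## 6 Detailed Analysis

Following the exponential stochastic inequality notation used by MGG, write $Y\trianglelefteq0$ for $\mathbb Ee^Y\le1$. We use four standard facts.

- **Chain rule.** If each $Y_i\trianglelefteq0$ conditionally on the past, then $\sum_iY_i\trianglelefteq0$.
- **PAC-Bayes.** Suppose $Y_\theta\trianglelefteq0$ for all $\theta$, and fix a distribution $\mu$. With probability at least $1-\delta$, every $\rho$ satisfies $\mathbb E_{\theta\sim\rho}Y_\theta\le\mathrm{KL}(\rho\|\mu)+\ln(1/\delta)$.
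- **Un-expected Bernstein** [5, 18]. If $|X|\le1$ and $0<\eta<1$, then $\eta(\mathbb EX-X-c_\eta X^2)\trianglelefteq0$.
- **Clipping.** For bounded $X$ and $\tau>0$, $\pm([X]_\tau-\mathbb EX)/\tau-\mathbb EX^2/\tau^2\trianglelefteq0$. This follows from $e^{[y]_1}\le1+y+y^2$, which holds for all real $y$.

The key lemma transfers a bound on the largest eigenvalue from the sample to the population, at cost $\tilde O((\mathrm{KL}+1)/n)$. Its proof approximates a posterior average by sampling, as in margin bounds [19, 20], and sums over scales, as in [21, 22]. A median-of-means test handles the unbounded weight $\psi$.

**Lemma 7 [Key result: PAC-Bayes for the largest eigenvalue].** *Let $N\le n$ and $\varepsilon>0$, let $\mu$ be a fixed distribution on $\mathcal H$, and let each $r_i:\mathcal Z\to[0,1]$ be determined by $Z_{<i}$. With probability at least $1-e^{-\varepsilon}$, for all $\rho$ and all $\psi:\mathcal H\to\mathbb R$ with $\mathbb E_\rho\psi^2\le1$, the functions $g_i=\mathbb E_{h\sim\rho}[\psi(h)(\ell_h-r_i)]$ satisfy*
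$$\sum_{i=1}^N\|g_i\|^2\le72\sum_{i=1}^Ng_i(Z_i)^2+1080J^2(\mathrm{KL}(\rho\|\mu)+2)+5\varepsilon .$$

**Proof.** Draw $h\sim\rho$, and round $\psi(h)$ at random to an adjacent integer $a$ so that $\mathbb E[a\mid h]=\psi(h)$. Then $\mathbb Ea^2\le5/4$ and $\mathbb E|a|=\mathbb E|\psi|\le1$. Let $\tilde\rho$ be the law of $(h,a)$. Let $\tilde\mu=\mu\otimes\omega$, where $\omega(a)=2^{-|a|}/3$ on $\mathbb Z$. Then
$$\mathrm{KL}(\tilde\rho\|\tilde\mu)\le\mathrm{KL}(\rho\|\mu)+\ln3+\mathbb E|a|\ln2\le\mathrm{KL}(\rho\|\mu)+2 .$$

Fix $t\in\{2^{-2},\dots,2^{-J}\}$ and put $k=20/t^2$. Let $\theta$ be a $J\times k$ array of pairs $(h,a)$. Set $\chi_{\theta,i}(z)=1$ if, in more than half of the rows, the average of $a(\ell_h(z)-r_i(z))$ exceeds $2t$ in absolute value. Otherwise set it to $0$.

Under $\theta\sim\tilde\rho^{\otimes Jk}$, each row average has mean $g_i(z)$ and variance at most $t^2/16$. It therefore misses $g_i(z)$ by more than $t$ with probability at most $1/16$. At least half of the rows do so with probability at most $2^J16^{-J/2}\le1/n$. Hence
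$$\tfrac78\mathbf 1\{|g_i(z)|>3t\}\le\mathbb E_\theta\chi_{\theta,i}(z)\le\mathbf 1\{|g_i(z)|>t\}+\tfrac1n. \tag{2}$$

Since $\chi_{\theta,i}$ is binary, the chain rule gives, for each fixed $\theta$,
$$\sum_i\big((1-e^{-1})D\chi_{\theta,i}-\chi_{\theta,i}(Z_i)\big)\trianglelefteq0 .$$
Apply PAC-Bayes with prior $\tilde\mu^{\otimes Jk}$ and failure probability $e^{-\varepsilon}/J$ at each scale. By (2) and $\frac78(1-e^{-1})\ge\frac12$, we obtain, simultaneously for all $t,\rho,\psi$,
$$\sum_iD\{|g_i|>3t\}\le2\sum_i\mathbf 1\{|g_i(Z_i)|>t\}+\frac{40J}{t^2}(\mathrm{KL}(\rho\|\mu)+2)+2(1+\varepsilon+\ln J). \tag{3}$$

For $|y|\le1$, summing geometric series over the $J-1$ scales gives
$$y^2\le9\cdot4^{-J}+27\sum_tt^2\mathbf 1\{|y|>3t\},\qquad \sum_tt^2\mathbf 1\{|y|>t\}\le\tfrac43y^2,\qquad\sum_tt^2\le\tfrac1{12}.$$
Multiply (3) by $27t^2$ and sum over $t$. As $|g_i|\le1$, this yields
$$\sum_i\|g_i\|^2\le72\sum_ig_i(Z_i)^2+1080J(J-1)(\mathrm{KL}(\rho\|\mu)+2)+\tfrac92(1+\varepsilon+\ln J)+\tfrac9n,$$
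which implies the claim. ∎

**Proof of Theorem 2.** We read the first half of the sample backwards and the second half forwards. Then, for any block $B$ and conditionally on $Z_{-B}$, each $r_i$ with $i\in B$ depends only on points read before $Z_i$. Put $f=\ell_{P_n}$ and $U_n=\frac1n\sum_i(Dr_i-r_i(Z_i))$.

*Step 1: MGG's argument, one half at a time.* On each root $F$, apply un-expected Bernstein to $\ell_h(Z_i)-r_i(Z_i)$, then the chain rule, then PAC-Bayes with prior $P_{-F}$. Use failure probability $\delta\pi(\eta)/8$ for each $\eta$. Do the same for $\pm r_i(Z_i)$, where no KL term arises. Adding the two halves gives, with probability at least $1-6\delta/8$,
$$L(P_n)-L_n(P_n)-U_n\le A_n,\qquad |U_n|\le I_n .$$
It remains to show that $|L(P_n)-\hat L_n-U_n|\le W_n$ with probability at least $1-\delta/4$.

*Step 2: population bounds.* By Cauchy–Schwarz, $|\mathbb E[\psi y]|^2\le\lambda_{\max}(\mathbb E\,yy^\top)$ for any random vector $y$ whenever $\mathbb E\psi^2\le1$. Apply Lemma 7 on each root $F$ with $\mu=P_{-F}$, and take $\rho=P_n$ and $\psi=1$. Adding the results gives
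$$\sum_{i=1}^n\|f-r_i\|^2\le\Gamma. \tag{4}$$
For each non-root $B\subset F$, apply the lemma on $F\setminus B$, with $\mu=P_{-F}$ and zero references. Since $|F\setminus B|\ge n/5$, all $\rho$ and all $\psi$ with $\mathbb E_\rho\psi=0$ and $\mathbb E_\rho\psi^2\le1$ satisfy
$$\|\mathbb E_\rho[\psi(h)\ell_h]\|^2\le5\Gamma_B(\rho)/n. \tag{5}$$
Both (4) and (5) are trivial when the cap at $n$ is active. This step fails with probability at most $2ne^{-\varepsilon}$.

*Step 3: good blocks are close to $f$.* We claim that every good $B$ satisfies
$$\|f_B-f\|^2\le160\,s_B\Gamma/n. \tag{6}$$
The matrix $C_B(P_n)$ is dominated by a principal submatrix of $nM_n$. So $P_n$ satisfies (1) with $(\gamma,s)=(\Gamma,s_B)$, and therefore $\rho=R_B(\Gamma,s_B)$ does too. By the triangle inequality, $H^2:=H^2(\rho,P_n)\le4s_B\le1/2$.

Suppose $\Delta=\|f_B-f\|>0$, and let $X(h)=D[(f_B-f)\ell_h]/\Delta$. The means of $X$ under $\rho$ and $P_n$ differ by $\Delta$. Taking for $\psi$ the standardization of $X$ in (5) shows that $X$ has variance at most $5\Gamma/n$ under each distribution. Let $\bar x$ be the midpoint of the two means. By Cauchy–Schwarz,
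$$\Delta=\int(X-\bar x)(\sqrt{d\rho}+\sqrt{dP_n})(\sqrt{d\rho}-\sqrt{dP_n})\le2H\sqrt{5\Gamma/n+\Delta^2/4}.$$
Squaring and using $H^2\le1/2$ gives $\Delta^2\le40H^2\Gamma/n$, which proves (6).

*Step 4: the clipped increments.* Fix a non-root block $B$. In the definitions of $d_{B,i}$ and $\tau_B$, replace $\Gamma,S,s_B$ by fixed values, and either declare $B$ maximal or fix $(B',s_{B'})$. Then $\tau_B$ is a constant, and $d_{B,i}$ depends only on $Z_{-B}$ and the points read before $Z_i$. Clipping, the chain rule and Markov's inequality give
$$\Big|\sum_{i\in B}\big(Dd_{B,i}-[d_{B,i}(Z_i)]_{\tau_B}\big)\Big|\le\frac1{\tau_B}\sum_{i\in B}\|d_{B,i}\|^2+\tau_B\varepsilon, \tag{7}$$
except with probability $2e^{-\varepsilon}$.

There are at most $2n\cdot n\cdot4n\cdot\frac n8\cdot\frac{Jn}8$ such choices. By a union bound, (7) holds for all of them, including those selected by the data. Steps 2 and 4 together fail with probability at most $(2n+Jn^5/4)e^{-\varepsilon}\le\delta/4$.

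*Step 5: summation.* Let $f^{(i)}=r_i+\sum_{\text{good }B\ni i}d_{B,i}$. This equals $f_B$ for the smallest good $B\ni i$, or $r_i$ if there is none. We have
$$n(L(P_n)-\hat L_n-U_n)=\sum_{\text{good }B}\sum_{i\in B}\big(Dd_{B,i}-[d_{B,i}(Z_i)]_{\tau_B}\big)+\sum_iD(f-f^{(i)}).$$
Put $\Omega=\sqrt{\Gamma SJ\varepsilon}$, and note that $J\ge3$ and $\varepsilon\ge12$. There are three contributions.

For a non-maximal good $B$, (6) gives $\|d_{B,i}\|^2\le320(s_B+s_{B'})\Gamma/n$. The parent $B^+$ of $B$ either equals $B'$ or has $s_{B^+}>1/8$. In both cases $s_{B'}\le s_{B^+}$, so the sum of $s_B+s_{B'}$ over these blocks is at most $3S$. Since $\sum_B|B|\le nJ$, the right sides of (7) add up to at most $(960/31+31)\Omega\le62\Omega$.

The maximal blocks are disjoint, so (4) and (6) bound their total $\sum_B\sum_{i\in B}\|d_{B,i}\|^2$ by $40\Gamma+2\Gamma$. The parent of a maximal block is a root or has $s_{B^+}>1/8$. Hence there are at most $2(2+8S)\le18S$ maximal blocks. They contribute at most $60\sqrt{\Gamma S\varepsilon}\le35\Omega$.

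Finally, if $i$ lies in a good block, the smallest such block has $s_B\le s_{\{i\}}$. At most $8S$ indices lie in no good block. By (4), (6) and Cauchy–Schwarz,
$$\sum_i\|f-f^{(i)}\|\le\sqrt{160\,\Gamma S}+\sqrt{8\,\Gamma S}\le3\Omega .$$
The three contributions total at most $100\Omega=nW_n$. ∎

## 7 Conclusion and Open Problems

Once overfitting is measured by deleting points, only the largest eigenvalue of MGG's second-order matrix enters the complexity term. The improvement is one of rates. Our constants are too large for practical sample sizes, $\hat L_n$ requires $2n-2$ retrainings, and we give no efficient implementation of the repair step. Reducing these costs and finding the sharp logarithmic factors remain open.

## A Proof of Proposition 3

Let $\mathcal H=\mathbb N$, let $Z$ have independent $\mathrm{Bernoulli}(0.11)$ coordinates, and let $\ell_h(Z)$ be its $h$-th coordinate. On a half-sample, let $\hat h$ be the first hypothesis with empirical error at most $0.1$. As in MGG's Corollary 1, use the point mass at $\hat h$ from the opposite half as the reference. Use it also as the prior, and let $P_n$ be the point mass at $\hat h(Z_{\le m})$.

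Put $t=\Pr(\mathrm{Bin}(m,0.11)\le0.1m)$ and $\delta=t/2$. The halves select independent geometric variables, which agree with probability $t/(2-t)>\delta$. On that event, $V_n=\mathrm{COMP}_n=0$ and $V_n'=L_n(P_n)\le0.1$.

By Cramér's theorem, $\frac1n\ln\frac1\delta\to k/2$, where $k=\mathrm{kl}(0.1\|0.11)<0.000525$. Take $\pi$ uniform on $\{1/2,1/16\}$, and choose $\eta=1/2$ and $\nu=1/16$. Since $c_{1/16}<0.033$, the printed bound is at most
$$0.1+2k+0.1\,c_{1/16}+8k+o(1)<0.109$$
for large $n$. But $L(P_n)=0.11$, so the bound fails with probability greater than $\delta$. ∎

## B Proof of Proposition 4

With probability tending to one, the $U_i$ are distinct and the fraction $\hat p$ of points with $T_i=0$ is within $n^{-1/3}$ of $p$. We work on this event, with $n$ large.

Let $E$ be a half or the whole sample. Stationarity gives $\hat w_E=\frac1{|E|}\sum_{i\in E}\alpha_iY_iX_i$, where $\alpha_i=(1+e^{Y_i\langle\hat w_E,X_i\rangle})^{-1}$. Thus $|\hat w_E|\le1$, and hence $\alpha_i\in[1/4,3/4]$. The signal coordinate of $\hat w_E$ is at least $\xi/12$, and every other coordinate is at most $2/n$ in absolute value.

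For any point with $T=1$, the Gaussian variable $\sqrt2\,Y\langle h,X\rangle$ therefore has mean at least $\sigma(\frac1{12}\ln n-2\kappa)$ and variance at most $2\sigma^2$. Such a point has expected loss at most $n^{-2}$ under all three posteriors.

Under $P_n$, the variables $Y_ih_{U_i}/\sigma$ are independent with laws $\mathcal N(\alpha_i\kappa/\sqrt2,1)$. Hence
$$b_i:=P_n(Y_ih_{U_i}>0)-\tfrac12\in[\kappa/16,\kappa/4].$$

(a) If $T_i=0$, then $r_i(Z_i)=1/2$. The principal submatrix of $M_n$ on these indices is $\frac1n(\operatorname{diag}(\frac14-b_i^2)+bb^\top)$. The complementary principal submatrix has trace at most $2n^{-2}$. The norm of a positive semidefinite matrix is at most the sum of the norms of two such submatrices, so $\Lambda_n\le\kappa^2=n^{-1/2}$. Proposition 5(a) and Markov's inequality give $K_n=\tilde O(\sqrt n)$. Thus $W_n+I_n=\tilde O(n^{-1/2})$.

It remains to check that $\hat L_n\le L(P_n)+\tilde O(n^{-1/2})$ with probability tending to one. Steps 2–5 above give $|L(P_n)-\hat L_n-U_n|\le W_n$, except with probability $(2n+Jn^5/4)e^{-\varepsilon}=o(1)$. Hoeffding's inequality on each half gives $|U_n|\le n^{-1/2}\ln n$ with probability tending to one.

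(b) When $T=0$, the label is independent of the input, so $L(P_n)=p/2+O(n^{-2})$. Also $L_n(P_n)=\hat p/2-\frac1n\sum_{i:T_i=0}b_i+O(n^{-2})$. Subtracting gives the claim.

(c) A fraction $p+o(1)$ of the points in $E$ have $T_i=0$, and each has posterior variance $\frac14-b_i^2$. This proves the first inequality. For fixed $h$, Hoeffding's lemma gives
$$\sum_{i\in E}\Big(\frac\kappa8Y_i\operatorname{sign}(h_{U_i})-\frac{\kappa^2}{128}\Big)\trianglelefteq0 .$$
Since $\mathbb E_{P_n}[Y_i\operatorname{sign}(h_{U_i})]=2b_i\ge\kappa/8$, PAC-Bayes with failure probability $1/n$ yields $\mathrm{KL}(P_n\|\mu)\ge|E|\kappa^2/128-\ln n$. This proves the second inequality.

(d) Apply (c) to both halves. Any references have $V_n\ge p/5$, and any priors have $\mathrm{COMP}_n\ge n\kappa^2/160$. As $c_\eta\ge\eta/2$,
$$A_n(\delta)\ge\sqrt{2V_n\mathrm{COMP}_n/n}\ge\kappa\sqrt p/20=p\kappa .$$
Combining this with (b) proves the claim. ∎

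## C Proofs for Section 5

**Proof of Proposition 5.** It suffices to show that $\mathbb E\,\mathrm{KL}(P_n\|P_{-B})\le Kb/n$ whenever $b=|B|\le n/2$.

(a) Let $\hat w$ be the full-sample minimizer, let $g_i=\nabla\phi(\hat w,Z_i)$, and let $\bar g$ be their average. After deleting $B$, the objective has gradient $-\frac1{n-b}\sum_{i\in B}(g_i-\bar g)$ at $\hat w$. The vectors $g_i-\bar g$ are exchangeable and sum to zero, so their expected pairwise inner products are nonpositive. Hence $\mathbb E|\sum_{i\in B}(g_i-\bar g)|^2\le b$. By strong convexity, the expected squared displacement of the minimizer is at most $4b/(\lambda n)^2$. Dividing by $2\sigma^2$ gives the claim.

(b) As in [23], we use the symmetrized divergence:
$$\mathrm{KL}(P_n\|P_{-B})+\mathrm{KL}(P_{-B}\|P_n)=\beta\sum_{i\in B}\big(\ell_{P_{-B}}(Z_i)-\ell_{P_n}(Z_i)\big).$$
By exchangeability, its expectation is $\beta b\,(\mathbb EL(P_{-B})-\mathbb EL_n(P_n))$. Hoeffding's lemma, change of measure and the Gibbs variational principle give
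$$\mathbb EL(P_{-B})\le\inf_\rho\Big\{L(\rho)+\frac{\mathrm{KL}(\rho\|P_0)}{\beta(n-b)}\Big\}+\frac\beta8 .$$
Tilting by $e^{-\beta\ell_h(Z_1)}$ lowers the mean of $\ell_h(Z_1)$ by at most $\beta/4$, because its variance never exceeds $1/4$. So $\mathbb EL_n(P_n)\ge\mathbb EL(P_{-\{1\}})-\beta/4\ge L^*-\beta/4$. Combining these bounds with $n-b\ge n/2$ gives the claim. ∎

**Proof of Theorem 6.** *Construction.* Put $a=\sqrt{K/n}$. For $\theta\in\{\pm1\}^N$, let $D_\theta$ on $\mathcal Z=\{\pm1\}^N$ have independent coordinates with probabilities $e^{a\theta_jz^j}/(2\cosh a)$. Draw $\theta$ uniformly. The sums $T_j=\sum_iZ_i^j$ are then i.i.d. with mass function $p_0(t)\cosh(at)/\cosh(a)^n$, where $p_0$ is the law of a sum of $n$ fair signs.

Let $q=\Pr(|T_1|\le1/a)$ and choose $N=\lceil1/q\rceil$. Since $q\ge e^{-K/2}/(n+1)$, we have $\ln(N+1)=O(K)$.

Take $\mathcal H=\{0,\dots,N\}$, put $z^0=0$, and let $\ell_j(z)=(1+\sqrt v\,z^j)/2$. Let $Q$ always output hypothesis $0$, so that $\Lambda_n\le V_n\le v$. On the two halves let $P$ be uniform, so that $\mathrm{COMP}_n=O(K)$. On other index sets $E$, let
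$$P(Z_E)(j)\propto\exp\Big(-2a\Big|\sum_{i\in E}Z_i^j\Big|\Big).$$

*A likely event.* Let $\mathcal E$ be the intersection of the following four events.

1. Some $j^*\ge1$ has $|T_{j^*}|\le1/a$. This has probability at least $1-e^{-1}$.

2. $1+\sum_{j\ge1}e^{-2a|T_j|}\le70$. By unimodality, each interval $(k/a,(k+1)/a]$ with $k\ge1$ has no more $p_0$-mass than $[-1/a,1/a]$. So $\mathbb Ee^{-2a|T_1|}\le(1+2\sum_{k\ge1}e^{-k})q\le3q$. By Markov's inequality, this event fails with probability at most $0.1$.

3. $\max_j|T_j|=O(na)$. For a suitable constant, Hoeffding's inequality and a union bound show that this fails with probability at most $0.1$.

4. $\mathrm{STAB}_n=O(JK)$. We show next that, given event 3, this fails with probability at most $0.1$.

Let $B$ be a non-root block of size $b\le a^{-2}$, and put $T_j^B=\sum_{i\in B}Z_i^j$. Then $P_{-B}(j)\propto e^{\Delta_j}P_n(j)$ with $|\Delta_j|\le2a|T_j^B|$. Normalizing a vector at most doubles its distance to a unit vector, so
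$$H^2(P_n,P_{-B})\le4\,\mathbb E_{j\sim P_n}(e^{\Delta_j/2}-1)^2\le4a^2\,\mathbb E_{j\sim P_n}\big[(T_j^B)^2e^{2a|T_j^B|}\big].$$
Condition on $(T_j)_j$, which determines $P_n$. For $j\ge1$, $T_j^B$ is a sum of $b$ signs drawn without replacement, with mean $O(ab)=O(\sqrt b)$ on event 3. By Hoeffding's inequality for such sums, it deviates from its mean by more than $y\sqrt b$ with probability at most $2e^{-y^2/2}$. As $a\sqrt b\le1$, the conditional mean of $H^2$ is $O(a^2b)$. For all other blocks, $H^2\le2=O(a^2b)$. Summing over blocks and applying Markov's inequality proves the assertion. Hence $\Pr(\mathcal E)\ge0.3$.

*The risk is uncertain on $\mathcal E$.* Condition on a sample in $\mathcal E$. The $\theta_j$ remain independent, and each sign of $\theta_{j^*}$ has probability at least $1/(1+e^2)>1/9$. Also $P_n(j^*)\ge e^{-2}/70$. Therefore
$$L(P_n)=\tfrac12+\tfrac12\sqrt v\,\tanh(a)\sum_{j\ge1}P_n(j)\theta_j=R+\Delta\,\theta_{j^*},$$
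where $\Delta\ge c\sqrt{vK/n}$ and $R$ is conditionally independent of $\theta_{j^*}$. Let $M$ be a conditional median of $R$. Each of the events $L(P_n)\ge M+\Delta$ and $L(P_n)\le M-\Delta$ has conditional probability at least $1/18$.

The first event and the validity of $C_n$ force $\Pr(\mathcal E,\ C_n<M)\le18/200$. The second then gives
$$\Pr\big(\mathcal E,\ C_n\ge L(P_n)+\Delta\big)\ge\frac{0.3-0.09}{18}>\frac1{100}.$$
This probability is an average over $\theta$, so the same bound holds under some $D_\theta$. ∎
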